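\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[square]{natbib}

\newcommand{\ar}{\leftarrow}
\newcommand{\rar}{\rightarrow}
\newcommand{\lrar}{\leftrightarrow}
\newcommand{\sm}{\mathrm{SM}}
\newcommand{\gc}{\mathrm{GCOMP}}
\newcommand{\act}{\mathrm{Act}}
\newcommand{\bC}{\mathbf{c}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bze}{\boldsymbol{\zeta}}
\newcommand{\up}{{\uparrow}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\Pat}{\mathcal{P}}
\newcommand{\Flow}{\mathit{Flow}}
\newcommand{\Link}{\mathit{Link}}
\newcommand{\Backup}{\mathit{Backup}}
\newcommand{\Level}{\mathit{Level}}
\newcommand{\excont}{\medskip\noindent{\bf Example~\ref{ex:1} continued}\ \ }

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
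\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Completion beyond Clark Normal Form:\\
Sign-Tight Formulas in Answer Set Programming Modulo Theories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bartholomew and Lee showed that completion captures the functional
stable models of tight formulas in Clark normal form. We remove the
normal form assumption and replace tightness by ``sign-tightness,''
which distinguishes between increasing and decreasing the value of a
function. The stable models of every sign-tight sentence are the models
of a first-order generalized completion. This class contains all
formulas covered by their theorem, and it also allows disjunctions,
quantifiers and certain constraints on several intensional functions in
the heads of rules, as well as some recursion. For sign-tight sentences
with nullary intensional constants, linear constraints in heads, and
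variables used only to name values, we obtain a quantifier-free SMT
instance of linear size. Finally, for programs assembled from a finite
set of linear rule patterns with arbitrary arguments, right-hand sides
and value domains, sign-tightness is also necessary: without it, no
first-order sentence of the same signature describes the stable models.
\end{abstract}

\section{Introduction}\label{sec:intro}

Answer Set Programming Modulo Theories (ASPMT) lets rules determine the
values of functions over large or infinite domains. Its implementation
by SMT solvers rests on the theorem on completion
from~\citep{bl13}: if a formula is in Clark normal form and is tight,
then its stable models with at least two elements are the classical
models of its completion. Both syntactic assumptions are restrictive.
The normal form allows a rule to say about a function~$f$ only that
$f(\bx)=y$, although constraints such as $f(x)+f(y)\ge 10$ are among the
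main reasons for using SMT. Tightness prohibits every positive
dependency of a function on itself.

Two groups of results bear on these restrictions. One group relaxes the
assumptions of Fages' theorem~\citep{fages94}, either by allowing
arbitrary formulas or by looking at dependencies between ground
atoms~\citep{fll11,lm11,fl23,flt24}. In these results only predicates
are intensional. The other group deals with intensional functions. There
the theorem on completion still assumes both the normal form and
tightness~\citep[Theorem~4]{bl19}, or else functions are flattened into
predicates and grounded~\citep{cabalar26}. The results of the first
group do not carry over to functions as they stand: we will see a tight
sentence whose functional stable models are not first-order definable.

This paper identifies a condition under which completion works for
formulas of any shape. We split an intensional function into two
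vertices of the dependency graph, one for increasing it and one for
decreasing it, and we add edges that record how one change can
compensate for another inside an atom. A sentence is \emph{sign-tight}
if this graph is acyclic. We prove the following.
\begin{itemize}
\item The stable models of a sign-tight sentence are the models of its
  generalized completion (Theorem~\ref{thm:main}). This strictly extends
  the theorem from~\citep{bl13}. A version relative to an interpretation
  covers terminating recursion as well (Theorem~\ref{thm:local}).
\item If, in addition, the intensional constants are nullary, the
  constraints on them in heads are linear, and variables only name
  values of terms, then the stable models are described by a
  quantifier-free SMT instance of linear size (Theorem~\ref{thm:smt}).
\item Consider all programs assembled from a finite set of
  quantifier-free rule patterns, with arbitrary arguments and value
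  domains, over any fixed background interpretation. If some first-order
  sentence without auxiliary symbols describes their stable models over
  finite argument domains, then generalized completion does
  (Theorem~\ref{thm:universal}). For linear patterns with arbitrary
  right-hand sides, this happens exactly in the sign-tight case
  (Theorem~\ref{thm:linear}).
\end{itemize}

Section~\ref{sec:review} reviews the semantics and the known theorem.
Section~\ref{sec:comp} defines generalized completion and
sign-tightness. Section~\ref{sec:smt} presents the translation into SMT,
and Section~\ref{sec:opt} the optimality results. In
Section~\ref{sec:comparison} we compare our theorems with earlier ones.
All proofs are in the appendix.

\section{Functional Stable Models and Completion}\label{sec:review}

\subsection{Review: Functional Stable Models}

We follow~\citep{bl12,bl13}. Formulas of a many-sorted signature are
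built from atoms by $\land,\lor,\rar,\forall,\exists$. Atoms include
equalities and~$\bot$, and $\neg F$ abbreviates $F\rar\bot$. A rule
$H\ar G$ stands for the universal closure of $G\rar H$. We fix a finite
list~$\bC$ of \emph{intensional} predicate and function constants. In
ASPMT some sorts and non-intensional constants have a fixed background
interpretation, which we regard as part of every interpretation. When an
interpretation~$I$ is given, sentences may contain names of its
elements, and we identify elements with their names.

We write $J<^\bC I$ if $J$ and $I$ have the same universes and agree
outside~$\bC$, $p^J\subseteq p^I$ for all predicates $p$ in~$\bC$, and
$J\ne I$. For $J<^\bC I$ or $J=I$, the relation $J\models_I F$ is defined
for sentences~$F$ by recursion:
\begin{itemize}
\item for an atom $A$, $J\models_I A$ if $I\models A$ and $J\models A$;
\item the clauses for $\land,\lor,\forall,\exists$ are the classical ones;
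\item $J\models_I G\rar H$ if $I\models G\rar H$, and $J\not\models_I G$
  or $J\models_I H$.
\end{itemize}
This is the truth condition in~$I$ of the formula $F^*(\widehat\bC)$
from~\citep{bl13} when $\widehat\bC$ takes the values~$\bC^J$. Thus $I$
is a \emph{stable model} of~$F$, in symbols $I\models\sm[F;\bC]$, iff
$I\models F$ and there is no $J<^\bC I$ with $J\models_I F$. We call
such a~$J$ a \emph{challenger} of~$I$.

\subsection{Review: Completion of Tight Formulas}

A sentence is in \emph{Clark normal form} if it is a conjunction with one
member $\forall\bx(G\rar p(\bx))$ for each intensional predicate~$p$ and
one member $\forall\bx y(G\rar f(\bx)=y)$ for each intensional
function~$f$, where $\bx,y$ are distinct variables. Its
\emph{completion} turns these implications into equivalences.

An occurrence is \emph{strictly positive} if it lies in no antecedent of
an implication. The \emph{t-dependency graph} of~$F$ has the
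vertices~$\bC$. It has an edge from $c$ to~$c'$ whenever $F$ has a
strictly positive subformula $G\rar H$ with $c$ strictly positive in~$H$
and $c'$ strictly positive in~$G$. If this graph is acyclic, $F$ is
\emph{tight}. Theorem~2 of~\citep{bl13} asserts that, for a tight
sentence~$F$ in Clark normal form, $\sm[F;\bC]$ and the completion of~$F$
have the same models among those that satisfy $\exists xy(x\ne y)$.

\begin{example}\label{ex:1}
A network of pumps is given by a symmetric irreflexive relation $\Link$
and a relation $\Backup$. The only intensional constant is the
integer-valued function $\Flow$. Let $F$ consist of the rules
\[
\begin{array}{rcl}
\Flow(x)\ge 0\\
\Flow(x)\le z &\ar& \neg\neg(\Flow(x)=z)\\
\Flow(x)+\Flow(y)\ge 10 &\ar& \Link(x,y)\\
\Flow(x)\ge 3 &\ar& \Backup(x,y)\land\Flow(y)\le 0 .
\end{array}
\]
The second rule is a choice rule, which says that a pump needs no reason
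for not running faster. Linked pumps must jointly deliver 10 units, and
the backup of an idle pump must deliver~3. This sentence is neither in
Clark normal form nor tight.
\end{example}

\section{Completion of Arbitrary Formulas}\label{sec:comp}

\subsection{Generalized Completion}

A \emph{location} of~$I$ is an expression $c(\bxi)$, where $c$ is
intensional and $\bxi$ is a tuple of elements of the appropriate sorts.
An \emph{update} of~$I$ is an interpretation $K<^\bC I$ that differs
from~$I$ at exactly one location. Generalized completion will say that
every update violates~$F$ when the bodies of rules keep their truth
values.

Let $A$ be an atom, $f$ an intensional function, and $\bx,y$ new
variables. Replace the subterms of~$A$ that begin with~$f$, innermost
first, by new variables $z_1,\dots,z_k$. Let $A'$ be the result, and let
$f(\bt_i)$ be the term replaced by~$z_i$. The formula
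\[
A^{f,\bx,y}=\exists z_1\dots z_k\Big(A'\land\bigwedge_i
 \big((\bt_i=\bx\land z_i=y)\lor(\bt_i\ne\bx\land z_i=f(\bt_i))\big)\Big)
\]
says that $A$ holds after the value of~$f$ at~$\bx$ is changed to~$y$.
For an intensional predicate~$p$, let $A^{p,\bx}$ be
$p(\bt)\land\bt\ne\bx$ if $A$ is $p(\bt)$, and $A$ otherwise. (Equality
between empty tuples is true.)

For any sentence~$F$, formula $F_{f,\bx,y}$ is obtained by replacing each
strictly positive occurrence of an atom~$A$ with $A\land A^{f,\bx,y}$.
Formula $F_{p,\bx}$ is defined in the same way. The \emph{generalized
completion} $\gc[F;\bC]$ is the first-order sentence
\[
F\ \land\ \bigwedge_{p\in\bC}\forall\bx\big(p(\bx)\rar\neg F_{p,\bx}\big)
 \ \land\ \bigwedge_{f\in\bC}\forall\bx y\big(f(\bx)\ne y\rar\neg F_{f,\bx,y}\big).
\]
It has the same signature as~$F$. Its relation to the usual completion
is described in Proposition~\ref{prop:special}.

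Tightness does not guarantee that generalized completion is correct. Let
$f$ and $g$ be intensional integer constants. The sentence $f=g$ is
tight, and it is equivalent to its generalized completion. But it has no
stable models, because we can increase $f$ and $g$ together. The graph
defined next records such interactions.

\subsection{Sign-Tight Formulas}

Some argument positions of non-intensional constants may be
\emph{declared} increasing or decreasing. An interpretation
\emph{respects} the declarations if its universes come with linear orders
under which each declared position is weakly monotone in the declared
way, with false below true. The positions of equality and of intensional
constants are never declared. Declarations are optional. If there are
none, then every interpretation, with any linear orders, respects them.

In arithmetic we use the usual order and the following \emph{standard
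declarations}. Both positions of~$+$ are increasing. The positions of
$-$, $\ge$ and~$>$ are increasing and decreasing, in that order, and
those of $\le$ and~$<$ are the reverse. Multiplication by a nonzero
numeral is a unary function, which is increasing or decreasing according
to the sign of the numeral.

An occurrence of a subexpression in an atom is \emph{mixed} if it lies
within an undeclared position. Otherwise it is \emph{increasing} or
\emph{decreasing} according to whether it lies within an even or an odd
number of decreasing positions. In particular, the atom itself is
increasing.

An intensional function~$f$ has two \emph{directions}, $f\up$ and~$f\dn$.
An intensional predicate~$p$ has one direction,~$p\dn$. Directions
\emph{harm} and \emph{help} occurrences in an atom as follows.
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
Occurrence & Harmed by & Helped by\\ \hline\hline
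$f(\bt)$, increasing & $f\dn$ & $f\up$\\
$f(\bt)$, decreasing & $f\up$ & $f\dn$\\
$f(\bt)$, mixed & $f\up,\ f\dn$ & $f\up,\ f\dn$\\
$p(\bt)$ & $p\dn$ & none\\ \hline
\end{tabular}
\end{center}
A direction harms an atom if it harms some occurrence in that atom.

The \emph{signed dependency graph} of~$F$ has the directions as its
vertices, and has
\begin{itemize}
\item a \emph{rule edge} from $d$ to~$e$ if, for some strictly positive
  subformula $G\rar H$ of~$F$, $d$ harms a strictly positive atom of~$H$
  and $e$ harms a strictly positive atom of~$G$;
\item a \emph{head edge} from $d$ to~$e$ if some strictly positive atom
  of~$F$ contains occurrences of two syntactically different
  expressions, the first harmed by~$d$ and the second helped by~$e$.
\end{itemize}
We say that $F$ is \emph{sign-tight} if this graph is acyclic. A loop
counts as a cycle. Sign-tightness can be checked in polynomial time. The
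following theorem is our main result.

\begin{thm}\label{thm:main}
Let $F$ be any first-order sentence and $I$ an interpretation.
\begin{itemize}
\item[(a)] If $I\models\sm[F;\bC]$, then $I\models\gc[F;\bC]$.
\item[(b)] If $F$ is sign-tight and $I$ respects the declarations, then
  $I\models\sm[F;\bC]$ iff $I\models\gc[F;\bC]$.
\end{itemize}
\end{thm}

\excont
The first two rules contribute no edges. The third contributes a head
edge and the fourth a rule edge, both from $\Flow\dn$ to $\Flow\up$.
Hence $F$ is sign-tight. The second rule blocks every increase. All
decreases of $\Flow(x)$ are blocked iff some applicable lower bound
involving it holds with equality. So $\gc[F;\Flow]$ is equivalent to the
conjunction of~$F$ with
\[
\begin{array}{l}
\forall x\big(\Flow(x)=0\ \lor\ \exists y(\Link(x,y)\land\Flow(x)+\Flow(y)=10)\\
\hspace{2.6cm}\lor\ \exists y(\Backup(x,y)\land\Flow(y)=0\land\Flow(x)=3)\big).
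\end{array}
\]
By Theorem~\ref{thm:main}, this sentence describes the stable models for
every network, finite or infinite.

\subsection{Sign-Tightness Relative to an Interpretation}

Taking arguments into account gives a weaker sufficient condition. The
set $\act_I(F)$ of sentences that are \emph{active} in~$F$ is empty if
$I\not\models F$. Otherwise it consists of~$F$ and the members of
\begin{itemize}
\item $\act_I(G)$ and $\act_I(H)$, if $F$ is $G\land H$ or $G\lor H$;
\item all sets $\act_I(G(\xi))$, if $F$ is $\forall xG(x)$ or $\exists xG(x)$;
\item $\act_I(H)$, if $F$ is $G\rar H$ and $I\models G$.
\end{itemize}

The vertices of the \emph{signed dependency graph of $F$ relative to~$I$}
are the pairs $(d,\bxi)$, where $d$ is a direction of some~$c$ and
$c(\bxi)$ is a location. Such a pair harms an occurrence of $c(\bt)$ in a
variable-free atom if $d$ harms it and $\bxi=\bt^I$. The pair helps the
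occurrence if $d$ helps it, and either $\bxi=\bt^I$ or $\bt$ contains an
intensional constant. Rule edges and head edges are defined as before,
with pairs in place of directions and ``active'' in place of ``strictly
positive.''

\begin{thm}\label{thm:local}
Let $F$ be any sentence, and let $I$ respect the declarations. If the
signed dependency graph of $F$ relative to~$I$ has no infinite walk,
then $I\models\sm[F;\bC]$ iff $I\models\gc[F;\bC]$.
\end{thm}

For instance, let $t$ range over the nonnegative integers. The program
\[
\begin{array}{rcl}
\Level(0)=0\\
\Level(t+1)\ge z+1&\ar&\Level(t)\ge z\\
\Level(t+1)\le z+1&\ar&\Level(t)\le z
\end{array}
\]
is not sign-tight. Relative to any interpretation, however, every edge
leads from an argument $t+1$ to the argument~$t$, so that
Theorem~\ref{thm:local} applies.

\section{Turning Sign-Tight ASPMT into SMT}\label{sec:smt}

Generalized completion contains a copy of~$F$ for each intensional
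constant, and it quantifies over the new values of functions. For a
large class of arithmetic formulas both costs can be avoided. Assume that
the background theory includes the integers or the reals. We call a
sentence \emph{flat} if
\begin{itemize}
\item every intensional constant is a propositional constant or an object
  constant of sort integer or real;
\item every quantifier begins a subformula $\forall x(t=x\rar H)$ or
  $\forall x(\neg\neg(t=x)\rar H)$, where $x$ does not occur in~$t$;
\item every strictly positive atom that contains an intensional constant
  is a propositional constant or has the form
  $a_1f_1+\dots+a_kf_k\bowtie t$, where the $a_i$ are nonzero numerals,
  the $f_i$ are distinct intensional constants,
  ${\bowtie}\in\{\ge,>,=,<,\le\}$, and $t$ contains no intensional
  constants.
\end{itemize}
The propositional structure and the atoms in antecedents are
unrestricted. By $|F|$ we denote the length of~$F$, counting each
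constant, variable and numeral as one symbol.

\begin{thm}\label{thm:smt}
For any flat sentence~$F$, one can construct in polynomial time a
quantifier-free sentence~$\Phi$ of length $O(|F|+|\bC|)$, with additional
propositional and object constants, such that $I\models\gc[F;\bC]$ iff
$I$ has an expansion that satisfies~$\Phi$. This expansion is unique, and
all arithmetic added by the construction is linear. In particular, if $F$
is flat and sign-tight under the standard declarations, then its stable
models are in one-to-one correspondence with the models of~$\Phi$.
\end{thm}

\excont
Given a finite network, instantiate $x$ and~$y$, keep the instances whose
$\Link$ and $\Backup$ atoms are true, and treat each term $\Flow(\xi)$ as
an object constant. The result is flat and sign-tight. It yields an SMT
instance whose size is linear in the size of the network. The
variable~$z$ is never grounded.

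\section{Optimality of Sign-Tightness}\label{sec:opt}

\subsection{Completion as the Only First-Order Translation}

Like tightness, sign-tightness ignores which arguments a rule is applied
to. To compare it with other conditions of this kind, we describe all
programs assembled from given rule patterns by a single sentence.

Fix any background interpretation, and add a new sort of \emph{sites}.
In this section each intensional constant has one argument, which is a
site, and functions take values in background sorts. A \emph{pattern} is
a quantifier-free formula $P(\bu,\bx)$ formed from background and
intensional constants. Here $\bx$ are variables of background sorts, and
each of the site variables~$\bu$ occurs exactly once, as the argument of
an intensional constant. For a finite set~$\Pat$ of patterns, $F_\Pat$ is
the conjunction of the sentences
\[
\forall\bu\bx\big(E_P(\bu,\bx)\rar P(\bu,\bx)\big),\qquad
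\forall u\,D_f(u,f(u)),\qquad
\forall u\big(D_p(u)\rar p(u)\big)
\]
for all $P\in\Pat$ and all functions~$f$ and predicates~$p$ in~$\bC$. The
new predicates $E_P,D_f,D_p$ are non-intensional. They specify a ground
program: $E_P$ selects instances of~$P$, $D_f$ gives value domains as in
a constraint satisfaction problem, and $D_p$ lists facts. We call an
interpretation \emph{site-finite} if it expands the background
interpretation and has finitely many sites.

The following theorem shows that, for such sentences, no other
first-order translation in the same signature succeeds where generalized
completion fails.

\begin{thm}\label{thm:universal}
For any background interpretation and any finite set~$\Pat$ of patterns,
the following conditions are equivalent:
\begin{itemize}
\item[(a)] $\sm[F_\Pat;\bC]$ and $\gc[F_\Pat;\bC]$ have the same
  site-finite models;
\item[(b)] some first-order sentence, formed from the background
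  constants, $\bC$, and the predicates $E_P,D_f,D_p$, has the same
  site-finite models as $\sm[F_\Pat;\bC]$.
\end{itemize}
\end{thm}

\subsection{Linear Patterns}

Let the background be the integers or the reals, with the standard
declarations. A pattern is \emph{linear} if it has the form
\[
L_1\land\dots\land L_n\rar A_1\lor\dots\lor A_m\qquad(m,n\ge0),
\]
where each $A_i$ is an atom and each $L_j$ is an atom possibly preceded
by $\neg$ or~$\neg\neg$. Every atom must be either $p(u)$ or
$a_1f_1(u_1)+\dots+a_kf_k(u_k)\bowtie x$. Here $k\ge1$, the $a_i$ are
nonzero integers, the $f_i$ are intensional and not necessarily distinct,
${\bowtie}\in\{\ge,>,=,<,\le\}$, and $x$ occurs nowhere else in the
pattern.

\begin{thm}\label{thm:linear}
For any finite set~$\Pat$ of linear patterns, conditions (a) and~(b) of
Theorem~\ref{thm:universal} hold iff $F_\Pat$ is sign-tight.
\end{thm}

Thus, among conditions on linear rules that ignore arguments, right-hand
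sides and value domains, sign-tightness is the weakest one that
guarantees the correctness of generalized completion.

\begin{example}
Let $\Pat$ consist of the pattern $f(u)+f(v)\ge x$, and let $\Pat'$
consist of $f(u)-f(v)\ge x$. The t-dependency graphs of $F_\Pat$ and
$F_{\Pat'}$ have no edges, so both sentences are tight. The first is
sign-tight, and completion describes its stable models. The second has a
loop at~$f\dn$, and its stable models are not first-order definable.
\end{example}

\section{Comparison with Other Theorems on Completion}
\label{sec:comparison}

\subsection{The Theorem of Bartholomew and Lee as a Special Case}

\begin{prop}\label{prop:special}
\begin{itemize}
\item[(a)] If $F$ is tight and each strictly positive atom of~$F$ has at
  most one occurrence of an intensional constant, then $F$ is sign-tight
  under any declarations.
\item[(b)] If $F$ is in Clark normal form, and the value sort of each
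  intensional function has at least two elements in~$I$, then
  $I\models\gc[F;\bC]$ iff $I$ satisfies the completion of~$F$.
\end{itemize}
\end{prop}

Every tight sentence in Clark normal form satisfies the assumption
of~(a). Hence Theorem~\ref{thm:main}, used with no declarations, implies
Theorem~2 of~\citep{bl13} and Theorem~4 of~\citep{bl19}. Part~(a) also
shows that tight rules may have arbitrary connectives and quantifiers in
their heads, as long as the atoms there are of this simple kind.
Example~\ref{ex:1} violates both assumptions of~(a).

\subsection{Comparison with Results on Intensional Predicates}

When only predicates are intensional, there are no head edges, and
sign-tightness is tightness. Testing one location at a time is the idea
of pointwise stable models~\citep{fll11}, and $F_{p,\bx}$ is a variant of
the ``negated external support'' formula of~\citet{fll06}.
\citet[Theorem~2]{fl23} proved that the pointwise stable models of a
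propositional theory are stable if its strictly positive dependency graph
has no infinite paths. Our proof of Theorem~\ref{thm:local} follows their
plan of choosing a change on which the graph ends, and treats
implications as they do. What is new is the use of directions and head
edges, and the treatment of atoms that contain several, possibly nested,
intensional functions. Dependency graphs relative to an interpretation
were used for predicates by~\citet{lm11} and by~\citet{flt24}.

\citet{ad16} gave a linear-size completion for propositional disjunctive
programs. Theorem~\ref{thm:smt} achieves linear size, with the help of
arithmetic, for arbitrarily nested flat formulas with numerical
intensional constants. First-order definability of programs without
intensional functions was studied by~\citet{clzz11} and by~\citet{zz17}.
Our proof of Theorem~\ref{thm:universal} ends with the classical game
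argument for connectivity~\citep{libkin04}.

Level rankings~\citep{niemela08} and ordered completion~\citep{alzz12}
handle non-tight programs by adding auxiliary symbols, and level rankings
are used for constraint answer set programs in {\sc ezsmt}~\citep{dl26}.
Theorems~\ref{thm:universal} and~\ref{thm:linear} concern sentences
without auxiliary symbols, and do not exclude translations of that kind.

\subsection{Comparison with Bound Founded Programs by Aziz {\sl et al.}}

The distinction between increasing and decreasing occurrences of a
numerical variable is central to bound founded
ASP~\citep{acs13}. There it serves to define a different semantics, in
which founded variables take their least justified values. We leave the
functional stable model semantics unchanged, so that values must be
justified in both directions, and we use monotonicity only to find out
when completion is correct.

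\section{Conclusion}

The theorem on completion for functional stable models does not depend
on Clark normal form, provided that the dependency graph records how
changes interact inside atoms. Keeping track of the directions of changes
also admits some recursive programs. For flat sentences the resulting SMT
instance has linear size, and for linear rule patterns sign-tightness is
the exact boundary of first-order definability. For nonlinear patterns
Theorem~\ref{thm:universal} still applies, but we have not given a
syntactic criterion that is both necessary and sufficient.

\appendix
\section{Proofs}

For $K<^\bC I$ or $K=I$, define $K\Vdash_I F$ in the same way as
$K\models_I F$, except that
\[
K\Vdash_I G\rar H\quad\text{iff}\quad I\not\models G\ \text{ or }\ K\Vdash_I H .
\]
If $K$ is the update that gives $f(\bxi)$ the value~$\eta$, then, by
induction on~$F$, $I\models F_{f,\bxi,\eta}$ iff $K\Vdash_I F$. The same
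holds for $F_{p,\bxi}$ and the update that makes $p(\bxi)$ false.
Therefore
\begin{equation}\label{eq:gc}
I\models\gc[F;\bC]\quad\text{iff}\quad
I\models F\text{ and no update $K$ of $I$ has }K\Vdash_I F .
\end{equation}

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:local}}

\begin{lemma}\label{lem:basic}
Let $K<^\bC I$ or $K=I$, and let $F$ be a sentence.
\begin{itemize}
\item[(i)] If $K\models_I F$, then $I\models F$.
\item[(ii)] If $K\Vdash_I F$, then $K\models_I F$.
\item[(iii)] If $I\models F$ and $K$ satisfies all atoms in $\act_I(F)$,
  then $K\Vdash_I F$.
\end{itemize}
\end{lemma}

\begin{proof}
Each part is proved by induction on~$F$. Part~(i) is immediate from the
clauses.

In~(ii), only the case $G\rar H$ needs an argument. If $I\not\models G$,
then $I\models G\rar H$, and $K\not\models_I G$ by~(i). Otherwise
$K\Vdash_I H$, so $K\models_I H$, and $I\models H$ by~(i). In both cases
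$K\models_I G\rar H$.

In~(iii), the case of an atom is clear. For $\land$ and~$\forall$, apply
the induction hypothesis to all members or instances. For $\lor$
and~$\exists$, apply it to one that is true in~$I$. For $G\rar H$ there
is nothing to prove if $I\not\models G$. Otherwise $I\models H$ and
$\act_I(H)\subseteq\act_I(F)$, so the hypothesis applies to~$H$.
\end{proof}

\begin{lemma}\label{lem:atom}
Let $K$ and $L$ have the same ordered universes, agree outside~$\bC$, and
respect the declarations. Let $A$ be a variable-free atom with
$K\models A$ and $L\not\models A$. Then $A$ contains an occurrence of some
$c(\bt)$, with $c$ intensional, such that $\bt^K=\bt^L$ and the value of
the location $c(\bt^K)$ changes from $K$ to~$L$ in a direction that harms
this occurrence.
\end{lemma}

\begin{proof}
Suppose that there is no such occurrence. We show by induction that every
occurrence of a subexpression~$s$ in~$A$ satisfies $s^K\le s^L$ if it is
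increasing, $s^K\ge s^L$ if it is decreasing, and $s^K=s^L$ if it is
mixed.

Let $s$ be $c(\bt)$ with $c$ intensional. Its arguments are mixed, so
$\bt^K=\bt^L$. The claim for~$s$ then says exactly that its location does
not change in a harming direction, which we have assumed.

Otherwise the leading symbol of~$s$ has the same meaning in $K$ and~$L$.
If $s$ is mixed, then so are its arguments, and $s^K=s^L$. Let $s$ be
increasing. By the induction hypothesis, from $K$ to~$L$ the arguments in
increasing positions do not decrease, those in decreasing positions do
not increase, and the others do not change. Changing the arguments one at
a time gives $s^K\le s^L$. The decreasing case is symmetric.

Since $A$ itself is increasing, $K\models A$ implies $L\models A$, a
contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
By Lemma~\ref{lem:basic}(ii), an update $K$ with $K\Vdash_I F$ is a
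challenger. Now use~\eqref{eq:gc}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
In view of Theorem~\ref{thm:main}(a) and~\eqref{eq:gc}, it suffices to
show that if a model~$I$ of~$F$ has a challenger~$J$, then it has an
update~$K$ with $K\Vdash_I F$.

Let $X$ be the set of vertices $(d,\bxi)$ whose location changes from $I$
to~$J$ in the direction~$d$. This set is nonempty. Since there is no
infinite walk, some $w\in X$ has no edge to a member of~$X$. Let $\ell$
be the location of~$w$, and let $K$ be the update of~$I$ that agrees
with~$J$ at~$\ell$. We prove by induction on~$M$ that
\[
\text{if }M\in\act_I(F)\text{ and }J\models_I M,\text{ then }K\Vdash_I M .
\]
The case $M=F$ then gives the theorem.

\emph{Case 1: $M$ is an atom.} Both $I$ and $J$ satisfy~$M$. Suppose that
$K$ does not. Lemma~\ref{lem:atom}, applied to $I$ and~$K$, gives an
occurrence of some $c(\bt)$ that is harmed by~$w$ and designates~$\ell$
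under both $I$ and~$K$.

Applied to $J$ and~$K$, the lemma gives an occurrence of some $c'(\bt')$
such that $\bt'$ has the same value~$\bze$ under $J$ and~$K$, and the
location $\ell'=c'(\bze)$ changes from $J$ to~$K$ in a harming direction.
Since $J$ and $K$ agree at~$\ell$, we have $\ell'\ne\ell$. Hence $K$ and
$I$ agree at~$\ell'$, and the harming change is the change from $J$
to~$I$. As $J<^\bC I$, no predicate goes from true in~$J$ to false
in~$I$, so $c'$ is a function. Let $e$ be the direction in which $\ell'$
changes from $I$ to~$J$. Then $(e,\bze)\in X$, and $e$ helps the
occurrence of $c'(\bt')$. If $\bt'$ contains no intensional constants,
then its value under~$I$ is also~$\bze$. So in any case the pair
$(e,\bze)$ helps that occurrence.

The expressions $c(\bt)$ and $c'(\bt')$ are different, because under~$K$
they designate different locations. Thus there is a head edge from $w$ to
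$(e,\bze)$, contrary to the choice of~$w$.

\emph{Case 2: $M$ is formed by $\land$, $\lor$, $\forall$ or~$\exists$.}
Every member or instance $M'$ of~$M$ with $J\models_I M'$ is true in~$I$
by Lemma~\ref{lem:basic}(i). It is therefore active in~$F$, and
$K\Vdash_I M'$ by the induction hypothesis. Hence $K\Vdash_I M$.

\emph{Case 3: $M$ is $G\rar H$.} We may assume that $I\models G$. Then
$I\models H$, and $H$ is active in~$F$. If $K$ satisfies all atoms in
$\act_I(H)$, then $K\Vdash_I H$ by Lemma~\ref{lem:basic}(iii). Otherwise,
by Lemma~\ref{lem:atom} for $I$ and~$K$, the vertex~$w$ harms an atom in
$\act_I(H)$. If $J$ falsified an atom in $\act_I(G)$, then by
Lemma~\ref{lem:atom} for $I$ and~$J$ a member of~$X$ would harm that
atom, and there would be a rule edge from $w$ into~$X$. So $J$ satisfies
all atoms in $\act_I(G)$, and $J\models_I G$ by
Lemma~\ref{lem:basic}(iii) and~(ii). It follows that $J\models_I H$, and
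$K\Vdash_I H$ by the induction hypothesis.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Every sentence that is active in a formula is an instance of a strictly
positive subformula of it. Substituting names for variables in an atom
preserves the occurrences of intensional constants and their signs, and
it sends equal expressions to equal expressions. Hence an edge from
$(d,\bxi)$ to $(e,\bze)$ in the graph relative to~$I$ yields an edge from
$d$ to~$e$ in the signed dependency graph. The latter is finite and
acyclic, so neither graph has an infinite walk, and
Theorem~\ref{thm:local} applies.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:smt}}

Each new constant below is given an explicit definition, and the
definitions are not circular. So every interpretation has exactly one
expansion that satisfies them. All equivalences below are asserted under
these definitions.

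\emph{Step 1: removing variables.} Rename the bound variables apart. For
each subformula $\forall x(t=x\rar H)$ or
$\forall x(\neg\neg(t=x)\rar H)$, regard $x$ as a new non-intensional
constant defined by $x=t$, and replace the subformula by~$H$. This
preserves the classical truth value of~$F$. It also preserves those of
the formulas $F_{f,y}$ and $F_p$ in $\gc[F;\bC]$ (we omit the empty
tuple~$\bx$), because these have the same antecedents as~$F$. So it
suffices to express the generalized completion of the resulting
variable-free sentence, which we again call~$F$.

For each occurrence~$H$ of a subformula, introduce a propositional
constant~$b_H$ for its truth value. As usual, it is defined by~$H$ if $H$
is an atom, and in terms of the constants for the immediate subformulas
otherwise. Write each strictly positive atom~$A$ that contains an
intensional function as $s_A\bowtie0$ with ${\bowtie}\in\{\ge,>,=\}$,
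where the new constant~$s_A$ is defined as the appropriate difference of
its two sides.

\emph{Step 2: removing the quantifiers over new values.} For a
direction~$d$ of a constant~$c$, let $L_d$ be the set of strictly
positive occurrences of atoms that contain~$c$. For $A\in L_d$ we define
a formula~$A_d$ of constant length that implies~$A$. If $c$ is
propositional, $A_d$ is~$\bot$. Otherwise let $a$ be the coefficient
of~$c$ in~$s_A$, negated if $d$ is~$c\dn$. If $c$ has sort integer, $A_d$
is $b_A\land(s_A+a\bowtie0)$. If $c$ has sort real, then
\[
A_d=\begin{cases}
\bot&\text{if $\bowtie$ is $=$},\\
s_A>0&\text{if $\bowtie$ is $\ge$ and $a<0$},\\
b_A&\text{otherwise.}
\end{cases}
\]
For a strictly positive subformula~$H$, let $H_d$ be the result of
replacing each $A\in L_d$ in it by~$A_d$.

Move a function~$f$ by an amount $\delta>0$ in the direction~$d$. Each
atom in~$L_d$ defines an interval of values of~$f$. So the set of those
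atoms that hold both before and after the move can only shrink as
$\delta$ grows. This set is largest for $\delta=1$ in the integer case,
and for all sufficiently small~$\delta$ in the real case, and it then
consists of the atoms~$A$ for which $A_d$ holds. A formula is monotone in
its strictly positive atoms. Hence $\exists y(y>f\land F_{f,y})$ is
equivalent to $F_{f\up}$, and $\exists y(y<f\land F_{f,y})$ is equivalent
to~$F_{f\dn}$. Thus $\gc[F;\bC]$ is equivalent to
\begin{equation}\label{eq:step}
b_F\land\bigwedge_p(p\rar\neg F_{p\dn})\land
\bigwedge_f(\neg F_{f\up}\land\neg F_{f\dn}).
\end{equation}

\emph{Step 3: sharing the copies of~$F$.} The strictly positive
occurrences of subformulas form a tree with root~$F$, in which $G\rar H$
has the single child~$H$. Call a node~$H$ \emph{masked} if its parent is
a disjunction whose other member is true, or an implication whose
antecedent is false. This condition is $\bot$ or a literal in the
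constants~$b$. Introduce numerical constants~$n_H$, defined by $n_F=0$
and, for a child $H$ of~$M$, by $n_H=n_M+1$ if $H$ is masked and
$n_H=n_M$ otherwise.

Let $H$ be a node at or below~$M$, and suppose that all leaves in~$L_d$
that belong to~$M$ belong to~$H$. We claim that
\begin{equation}\label{eq:path}
M_d\ \lrar\ b_M\land(H_d\lor n_H>n_M).
\end{equation}
Indeed, the subformulas that branch off the path from $H$ to~$M$ are not
affected by the replacement. If $n_H>n_M$, some node on the path other
than~$M$ is masked. Its parent is true both before and after the
replacement, so $M_d$ is equivalent to~$M$. If $n_H=n_M$, no such node is
masked. Then each node~$Y$ on the path satisfies $Y_d\lrar Y\land H_d$.
This holds for $Y=H$ because $H_d$ implies~$H$. It is preserved by
passing to a conjunction. It is also preserved by passing to a
disjunction or an implication, since such a parent is equivalent to its
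unmasked child both before and after the replacement. This
proves~\eqref{eq:path}.

Let $N_d$ consist of the leaves in~$L_d$ and the nodes with two children
that both contain a leaf in~$L_d$. Then $|N_d|\le2|L_d|$. Introduce a
propositional constant~$v_{H,d}$ for each $H\in N_d$. For a node~$M$ that
contains a leaf in~$L_d$, let $H$ be the highest member of~$N_d$ at or
below~$M$, and let $T(M,d)$ abbreviate
\[
b_M\land(v_{H,d}\lor n_H>n_M).
\]
Define $v_{A,d}\lrar A_d$ for $A\in L_d$, and
$v_{H,d}\lrar T(H_1,d)\odot T(H_2,d)$ for each other node
$H=H_1\odot H_2$ in~$N_d$. By~\eqref{eq:path} and induction, $v_{H,d}$ is
equivalent to~$H_d$, and $T(M,d)$ is equivalent to~$M_d$.

Let $\Phi$ be the conjunction of all definitions with~\eqref{eq:step},
where $F_d$ is replaced by $T(F,d)$, or by~$b_F$ if $L_d$ is empty. The
definitions in Step~1 and those of the constants~$n_H$ have total length
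$O(|F|)$. Each definition of a constant~$v_{H,d}$ has constant length,
and their number is at most $2\sum_d|L_d|\le4|F|$. So $\Phi$ has length
$O(|F|+|\bC|)$, and it can clearly be built in polynomial time. The last
assertion of the theorem follows from Theorem~\ref{thm:main}.\qed

\subsection{Proof of Theorem~\ref{thm:universal}}

For a model~$I$ of~$F_\Pat$, an instance $P(\mathbf a,\mathbf b)$ is
\emph{selected} if $I\models E_P(\mathbf a,\mathbf b)$. Call $J<^\bC I$
\emph{admissible} if it satisfies the conjuncts of~$F_\Pat$ that contain
$D_f$ or~$D_p$. Then $J$ is a challenger iff it is admissible and
$J\models_I\gamma$ for all selected instances~$\gamma$. Similarly,
$J\Vdash_I F_\Pat$ iff $J$ is admissible and $J\Vdash_I\gamma$ for all
of them. To \emph{freeze} a location $f(a)$ is to restrict $D_f(a,\cdot)$
to the value $f^I(a)$. To freeze $p(a)$ is to give $D_p(a)$ the truth
value of~$p(a)$ in~$I$. Admissible interpretations do not change frozen
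locations.

Clearly (a) implies~(b). Assume that (a) fails. By
Theorem~\ref{thm:main}(a), some site-finite model~$I$ of
$\gc[F_\Pat;\bC]$ has a challenger. Choose a challenger~$J$ whose
set~$\Delta$ of changed locations is minimal, and freeze all locations
outside~$\Delta$. This only restricts admissibility. So, keeping the
names $I$ and~$J$, we still have $I\models\gc[F_\Pat;\bC]$
by~\eqref{eq:gc}, and $J$ is still a challenger. Moreover,
\begin{equation}\label{eq:min}
\text{every challenger of $I$ changes exactly the locations in $\Delta$.}
\end{equation}

We \emph{mark} some occurrences of intensional constants in the selected
instances. If $|\Delta|\ge2$, we fix $\ell\in\Delta$ and mark the
occurrences that designate~$\ell$. If $|\Delta|=1$, we mark the
occurrences that are not strictly positive.

Let $U$ be the set of sites of~$I$. Given a finite set~$V$, a
permutation~$\pi$ of~$V$ and an element $r\in V$, define an
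interpretation~$I_V$ with the set of sites $U\times V$. We call
$U\times\{v\}$ \emph{layer}~$v$. On each layer the constants $\bC$, $D_f$
and~$D_p$ are copied from~$I$, and then all locations of layer~$r$ are
frozen. For each selected instance~$\gamma$ of~$I$ and each $v\in V$, two
instances are selected in~$I_V$:
\begin{itemize}
\item $\gamma_v$, in which each site~$a$ is replaced by $(a,v)$;
\item $\gamma'_v$, in which $a$ is replaced by $(a,\pi(v))$ in the marked
  occurrences and by $(a,v)$ in the others.
\end{itemize}
These are instances of the same pattern as~$\gamma$, because each
occurrence has its own site variable. Clearly $I_V\models F_\Pat$.

\medskip\noindent
\emph{Claim: $I_V$ is stable iff $\pi$ has only one cycle.}

Suppose that $\pi$ has a cycle~$C$ that does not contain~$r$. Copy $J$ to
the layers in~$C$, and leave the other layers unchanged. Each selected
instance lies entirely in layers from~$C$ or entirely outside them. Since
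$J\models_I\gamma$ and $I\models_I\gamma$ for all selected~$\gamma$, the
result is a challenger of~$I_V$.

Conversely, let $J'$ be a challenger of~$I_V$, and let $W$ be the set of
layers on which it differs from~$I_V$. Then $W$ is nonempty and
$r\notin W$. It suffices to show that $W$ is closed under~$\pi$. Suppose
that $v\in W$ and $\pi(v)\notin W$. Let $J_v<^\bC I$ take its intensional
values from layer~$v$ of~$J'$. It is admissible, and the
instances~$\gamma_v$ show that it is a challenger of~$I$.
By~\eqref{eq:min}, it changes exactly~$\Delta$.

If $|\Delta|\ge2$, reset $\ell$ in~$J_v$ to its value in~$I$. The
result~$L$ is admissible and differs from~$I$. Since layer $\pi(v)$ is
unchanged, $J'\models_{I_V}\gamma'_v$ means that $L\models_I\gamma$. So
$L$ is a challenger that changes only $\Delta\setminus\{\ell\}$, contrary
to~\eqref{eq:min}.

If $|\Delta|=1$, then $J_v$ is an update. Every antecedent~$G$ in
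$\gamma'_v$ refers only to the unchanged layer $\pi(v)$. By
Lemma~\ref{lem:basic}, $J'\models_{I_V}G$ iff $I_V\models G$. The
strictly positive atoms of~$\gamma'_v$ refer only to layer~$v$. By
induction on strictly positive subformulas, $J'\models_{I_V}\gamma'_v$
implies $J_v\Vdash_I\gamma$. Hence $J_v\Vdash_I F_\Pat$, contrary
to~\eqref{eq:gc}. The claim is proved.

\medskip
Now suppose that a sentence~$\varphi$ is as in~(b). We may assume that
its atoms are unnested, that is, of the forms $x=y$, $R(\bx)$ and
$g(\bx)=y$. Let $m$ be its quantifier rank. Let $(V,\pi,r)$ be a cycle of
length~$2n$, and let $(V',\pi',r')$ consist of two cycles of length~$n$.
View them as directed graphs with a distinguished vertex. For large~$n$,
the duplicator wins the $m$-round Ehrenfeucht--Fra\"\i ss\'e game on
these graphs. This is the standard application of Hanf
locality~\citep[Chapter~4]{libkin04}: for any fixed radius and large~$n$,
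they have equally many neighborhoods of each isomorphism type.

The duplicator's strategy extends to $I_V$ and~$I_{V'}$. A background
element is answered by itself. A site $(a,v)$ is answered by $(a,v')$,
where $v'$ is the answer to~$v$ in the game on the graphs, and
symmetrically. By construction, the truth value of an unnested atom
depends only on its background arguments, on the first components of its
site arguments, and on which of the relations $v_1=v_2$, $\pi(v_1)=v_2$,
$v_1=r$ hold among their layers. So this strategy preserves unnested
atoms, and $I_V$ and $I_{V'}$ agree on~$\varphi$. But by the claim $I_V$
is stable and $I_{V'}$ is not. Hence (b) fails.\qed

\subsection{Proof of Theorem~\ref{thm:linear}}

If $F_\Pat$ is sign-tight, then (a) holds by Theorem~\ref{thm:main}.
Assume that the graph has a cycle. We construct a site-finite model of
$\gc[F_\Pat;\bC]$ that is not stable.

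The antecedents $E_P$ and the conjuncts with $D_f$ and~$D_p$ contribute
no edges. So an edge from $d$ to~$e$ has a \emph{witness}, which consists
of a pattern, an occurrence~$o$ harmed by~$d$ in a head atom~$A$ of that
pattern, and a second occurrence~$o'$. For a rule edge, $o'$ lies in an
unnegated body atom~$B$ and is harmed by~$e$. For a head edge, $o'$ lies
in~$A$ and is helped by~$e$.

\emph{Step 1: choosing the sizes of changes.} We find a closed walk
$d_0,\dots,d_{n-1}$ with $n\ge2$, witnesses for its edges, and positive
integers~$q_i$ with the following property. Indices are taken modulo~$n$,
and $\epsilon_i$ is $1$ or~$-1$ according to whether $d_i$ points up or
down. If the edge from $d_i$ to~$d_{i+1}$ is witnessed as a head edge,
and $\alpha_i,\beta_i$ are the coefficients of $o,o'$, then
\begin{equation}\label{eq:gain}
\alpha_i\epsilon_iq_i+\beta_i\epsilon_{i+1}q_{i+1}\quad
\begin{cases}
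\ge0&\text{if $A$ has the symbol $\ge$ or $>$},\\
=0&\text{if $A$ is an equation},\\
\le0&\text{if $A$ has the symbol $\le$ or $<$}.
\end{cases}
\end{equation}

Suppose first that some head atom is an equation containing two terms
$\alpha f(u)$ and $\beta g(u')$. Both occurrences are mixed. Take $n=2$
and $d_0=f\up$, and let $d_1$ be the direction of~$g$ with
$\epsilon_1=-\operatorname{sgn}(\alpha\beta)$. This equation witnesses
both edges, and $q_0=|\beta|$, $q_1=|\alpha|$ satisfy~\eqref{eq:gain}.

Otherwise all head edges come from inequalities, and~\eqref{eq:gain}
says that $q_{i+1}\ge\rho_iq_i$, where $\rho_i=|\alpha_i|/|\beta_i|$.
Take any cycle, traversed twice if it is a loop, and put $\rho_i=1$ for
rule edges. If the walk has a rule edge, number it so that this is the
edge from $d_{n-1}$ to~$d_0$. If it has only head edges, we may assume
that $\prod_i\rho_i\le1$. Indeed, exchanging $o$ and~$o'$ gives a witness
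for a head edge from the opposite of~$d_{i+1}$ to the opposite of~$d_i$,
with the ratio $1/\rho_i$, and these edges form another closed walk. In
both cases the numbers $q_0=1$ and $q_{i+1}=\rho_iq_i$ $(i<n-1)$ satisfy
all the required inequalities. Multiplying by a common denominator makes
them integers.

\emph{Step 2: the interpretation.} The sites of~$I$ are $0,\dots,n-1$,
$\mathit{on}$ and $\mathit{off}$. All intensional functions are~$0$
everywhere. All intensional predicates are true at every site except
$\mathit{off}$. Let $c_i$ be the constant of the direction~$d_i$, and let
$\ell_i$ be the location $c_i(i)$. Obtain $J$ from~$I$ by giving each
$\ell_i$ the value $\epsilon_iq_i$ if $c_i$ is a function, and the value
false otherwise. Choose $D_f$ and~$D_p$ so that each $\ell_i$ can take
just its values in $I$ and~$J$, and all other locations are frozen.

For each~$i$, select one instance~$\gamma_i$ of the pattern that
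witnesses the edge from $d_i$ to~$d_{i+1}$. Place $o$ at site~$i$, $o'$
at site $i+1$, and all other occurrences of functions at $\mathit{on}$.
If $A$ is numerical, let its right-hand side be $-1$ for~$>$, $1$
for~$<$, and $0$ otherwise. Do the same for~$B$ in the case of a rule
edge. On integer values these atoms say that the left-hand side is
$\ge0$, $=0$ or~$\le0$. In all cases $A$ and~$B$ are true in~$I$. Every
remaining atom can be made true or false in~$I$ independently, by the
choice of its right-hand side or of the site $\mathit{on}$ or
$\mathit{off}$. Make all other head atoms false and all other body
literals true. Then $I\models F_\Pat$.

An admissible update~$K$ gives some~$\ell_i$ its value in~$J$. Since
$n\ge2$, the only occurrence affected in the atom~$A$ of~$\gamma_i$
is~$o$, and it moves in a harming direction. So $K\not\models A$. In~$I$
the body of~$\gamma_i$ is true and the other head atoms are false. Hence
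$K\nVdash_I\gamma_i$. By~\eqref{eq:gc}, $I\models\gc[F_\Pat;\bC]$.

On the other hand, $J$ is admissible, and $J\models_I\gamma_i$ for
every~$i$. For a head edge, $J\models A$ by~\eqref{eq:gain}. For a rule
edge, the only occurrence affected in~$B$ is~$o'$, and it moves in a
harming direction, so $J\not\models B$. Thus $J$ is a challenger, and (a)
fails.\qed

\subsection{Proof of Proposition~\ref{prop:special}}

(a) There are no head edges. A rule edge from a direction of~$c$ to a
direction of~$c'$ yields an edge from $c$ to~$c'$ in the t-dependency
graph. So a cycle in the signed dependency graph would contradict
tightness.

(b) Both sentences imply~$F$, so assume that $I\models F$. Let $K$ be an
update at a location $p(\bxi)$. The only strictly positive atom that it
affects is $p(\bxi)$ itself, so $K\nVdash_I F$ iff $I\models G(\bxi)$,
where $G$ is the body for~$p$. Likewise, for an update $K$ at $f(\bxi)$,
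we have $K\nVdash_I F$ iff $I\models G(\bxi,f^I(\bxi))$, where $G$ is the
body for~$f$. An update at $p(\bxi)$ exists iff $I\models p(\bxi)$. An
update at $f(\bxi)$ always exists, by the assumption on value sorts.
By~\eqref{eq:gc}, $I\models\gc[F;\bC]$ iff $I$ satisfies all sentences
$\forall\bx(p(\bx)\rar G)$ and $\forall\bx y(f(\bx)=y\rar G)$. Together
with~$F$, these sentences are equivalent to the completion.\qed

\end{document}
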